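# EXACT EXPECTED PIVOT COUNTS FOR DANTZIG'S RULE FROM THE ARTIFICIAL START ON COMPLETE UNCAPACITATED NETWORKS WITH EXPONENTIAL COSTS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

This paper determines exactly the average number of pivots made by a standard primal network simplex method on random transshipment problems. The network is complete and uncapacitated, the costs are independent exponential variables of mean one, and the supplies are arbitrary. The method starts from an artificial basis, prices by Dantzig's rule, and resolves degeneracy by strongly feasible bases or by any other fixed perturbation of the supplies. The expected pivot count is an explicit sum over permutations of the $n$ nodes. It is at most $\frac18 n\ln n+O(n)$ for every supply vector, and the constant is best possible. For supplies in $\{0,\pm1\}$, strongly feasible bases minimize the count among all perturbation rules. An exact formula for the expected optimal cost is also obtained.

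## 1. INTRODUCTION

An exact average case analysis of the primal simplex method for transshipment problems is developed in this paper. Only the costs are random. The supplies may be chosen at will, so that highly degenerate problems are included.

The standard remedy for degeneracy in networks is due to Cunningham [8] and, independently, to Barr, Elam, Glover and Klingman [4]. It confines the method to strongly feasible bases, called network augmenting path (NAP) bases in [4]. The experiments of [4] compared two codes that differed only in the choice of outgoing arc. Both solved random transshipment problems in three to six pivots per node, and the NAP rule unexpectedly raised the proportion of degenerate pivots. These findings prompt two questions. Why are so few pivots needed, and what does the restriction to NAP bases gain?

Existing theory gives much larger bounds. Dantzig's rule can take exponentially many pivots on networks [17], although it is polynomial on assignment and shortest path problems when strongly feasible bases are used [14]. The classical probabilistic analyses [1, 5] treat parametric rules and random constraints. For costs in $[0,1]$ with densities at most $\phi$, Brunsch et al. [6] bound the expected number of shortest path augmentations by $O(mn\phi)$, where $m$ is the number of arcs. This is of order $n^3$ on a complete network. Smoothed lower bounds for the network simplex method appear in [7].

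The following results are established for complete uncapacitated networks with independent exponential costs of mean one, Dantzig's rule, and the artificial start. Here $H_n=1+\frac12+\dots+\frac1n$.

(1) The expected number of pivots is given by an exact formula for every supply vector and every perturbation rule, including the NAP rule. It never exceeds $\frac18nH_n+\frac34(n-1)$.

(2) For supplies in $\{0,\pm1\}$, no perturbation rule has a smaller expected count than the NAP rule. With $K$ unit sources and $K$ unit sinks, the NAP rule averages $\frac18 n\ln K+O(n)$ pivots, while a Gaussian perturbation averages $\frac18n\ln n+O(n)$.

(3) If $b(A)$ is the net supply of the node set $A$, the expected optimal cost is
$$\sum_{0<|A|<n}\frac{\max\{b(A),0\}}{|A|^2\binom{n-1}{|A|}}.$$

The last formula contains the shortest path formula of Davis and Prieditis [9]. It is a counterpart, for arbitrary real supplies, of Parisi's formula $\sum_{a\le n}a^{-2}$ for the assignment problem, proved in [11, 13].

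Several ingredients are known. The relation between the artificial start and shortest augmenting paths goes back to Zadeh [17, 18]. Conditioning on an optimal basis is the method of Dyer, Frieze and McDiarmid [10], and Mordant [12] has used an exact density for optimal potentials in the assignment problem. Sums over cycles of permutations are familiar from Spitzer's work on random walks [16]. The principal new step is Lemma 4, which converts a weighted count of feasible bases into a count of permutations whose cycles all have positive supply.

## 2. BACKGROUND

Let $V$ be a set of $n\ge2$ nodes, with an arc $(u,v)$ for every ordered pair of distinct nodes. The problem is to minimize $\sum c_{uv}x_{uv}$ subject to
$$\sum_w x_{vw}-\sum_u x_{uv}=b_v\quad(v\in V),\qquad x\ge0 .$$
The costs $c_{uv}$ are independent and exponential with mean one. The vector $b$ is fixed and satisfies $b(V)=0$, where $b(A)=\sum_{v\in A}b_v$. These assumptions hold throughout.

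A node is a *source* if $b_v>0$ and a *sink* if $b_v<0$. A set $A$ is *balanced* if $b(A)=0$. The notation $z^+=\max\{z,0\}$ and $(x)_s=x(x+1)\cdots(x+s-1)$ is used, with $(x)_0=1$.

### Artificial Arcs and Levels

A root $\rho$ is added, with artificial arcs $(v,\rho)$ of cost $M$ and $(\rho,v)$ of cost $0$. The number $M$ exceeds every original cost. (Charging $M/2$ on both kinds of artificial arc gives the same reduced costs.) The original arcs are called *real*.

A basis is a spanning tree rooted at $\rho$. Deleting $\rho$ leaves a forest, each tree of which has one node formerly joined to $\rho$, called its *anchor*. The anchor is *upper* if its artificial arc enters $\rho$ and *lower* otherwise. Let $S$ be the set of nodes in trees with upper anchors, and let $T=V\setminus S$.

It is useful to replace $M$ by a parameter $\lambda$. The *levels* $y_v$ of a basis are the negatives of its node potentials. Upper anchors have level $\lambda$, lower anchors have level $0$, and $y_u-y_v=c_{uv}$ on real basic arcs. The reduced costs of $(u,v)$, $(v,\rho)$ and $(\rho,v)$ are respectively
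$$c_{uv}-y_u+y_v,\qquad \lambda-y_v,\qquad y_v .$$
As functions of $\lambda$, the levels have slope $1$ on $S$ and slope $0$ on $T$.

### Rules for the Outgoing Arc

A *perturbation rule* is specified by a vector $d$, independent of the costs, such that $d(A)\ne0$ for every nonempty balanced $A$. Put $\beta=b+\varepsilon d$, with $\varepsilon>0$ so small that $\beta(A)$ has the sign of $b(A)$ whenever $b(A)\neq0$. The root absorbs $\beta(V)$.

If $A$ is the set of nodes below a basic arc, that arc carries $\beta(A)$ when it points toward the root and $-\beta(A)$ otherwise. These numbers are never zero. A basis is called *feasible* if all of them are positive. Such a basis is also feasible for $b$.

For $d=\mathbf 1$, the vector of ones, the feasible bases are those bases feasible for $b$ whose zero flow arcs all point toward the root. These are the NAP bases, so $d=\mathbf1$ is the NAP rule (see also [8, 14]). The rule $d=-\mathbf1$ is its mirror image, obtained in [4] by exchanging forward and reverse leeway.

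### Summary of the Algorithm

Step 1: Start with the unique feasible basis consisting of artificial arcs.

Step 2: Stop if no reduced cost is negative. Otherwise bring in an arc of most negative reduced cost.

Step 3: Drop the unique arc that keeps the basis feasible, and return to Step 2.

The number of pivots is denoted by $P$, and its expectation under rule $d$ by $p(d)$. Pivots that are degenerate for $b$ are counted. A feasible basis is *optimal at* $\lambda$ if its reduced costs at $\lambda$ are nonnegative.

**Remark 1:** The algorithm visits distinct bases $B_0,\dots,B_P$. There are numbers $0=\lambda_0\le\dots\le\lambda_P<\lambda_{P+1}=\infty$ such that $B_i$ is optimal between $\lambda_i$ and $\lambda_{i+1}$. In pivot $i$, the incoming arc runs from $S$ to $T$ in $B_{i-1}$, and the outgoing arc is either artificial or runs from $T$ to $S$ in $B_i$. Both have zero reduced cost at $\lambda_i$. Only in $B_P$ is $S$ or $T$ empty.

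**Proof:** The bases are distinct because no pivot is degenerate for $\beta$. The basis $B_0$ is optimal at $0$. Suppose $B_{i-1}$ is optimal at $\lambda_{i-1}<M$. Reduced costs of arcs from $S$ to $T$ have slope $-1$, and all others have slope $0$ or $1$. The algorithm therefore stops if $S$ or $T$ is empty.

Otherwise let $\lambda_i$ be the first value at which an arc from $S$ to $T$ has zero reduced cost. An arc from an upper anchor to a lower anchor shows that $\lambda_i<M$. The arcs most negative at $M$ are those that reach zero at $\lambda_i$. Bringing one of them in leaves the levels at $\lambda_i$ unchanged, so $B_i$ is optimal there. The outgoing arc then has reduced cost zero at $\lambda_i$ and positive at $M$. If it is real, it must run from $T$ to $S$. ∎

In particular, no artificial arc ever enters. For $\lambda_i<\lambda<\lambda_{i+1}$, the basis $B_i$ is called *current at* $\lambda$, and its two sets are written $S_\lambda$ and $T_\lambda$.

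## 3. BASIS PROBABILITIES AND BASIS COUNTING

### The Density of the Levels

Let $\Phi(y)=\sum_{\{u,v\}}|y_u-y_v|$, summed over unordered pairs in $V$. An arc $(u,v)$ *descends* if $y_u>y_v$. Let $\chi_B(y)$ be $1$ if every real arc of $B$ descends and $0$ otherwise. In the integrals below, anchors are held at $\lambda$ or $0$ and the other levels range over $[0,\lambda]$.

**Lemma 1:** Let $B$ be feasible.

(a) For $\lambda>0$, the probability that $B$ is current at $\lambda$ is $\int\chi_B\,e^{-\Phi}\,dy$.

(b) Let $(u,v)$ have one end in $S$ and the other in $T$. Then
$$\int_0^\infty\!\!\int \chi_B\,\mathbb 1[y_u>y_v]\,e^{-\Phi}\,dy\,d\lambda$$
is the probability that the algorithm leaves $B$ by bringing in $(u,v)$ if $u\in S$. It is the probability that the algorithm reaches $B$ by dropping $(u,v)$ if $u\in T$.

**Proof:** For fixed $\lambda$, change variables from the costs of the real basic arcs to the levels of the nonanchors. The map and its inverse have integer linear parts, so the Jacobian has absolute value one.

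A real basic arc $(v,w)$ must descend and contributes the density $e^{-(y_v-y_w)}$. A real nonbasic arc $(v,w)$ has nonnegative reduced cost with probability $e^{-(y_v-y_w)^+}$. The artificial arcs require $0\le y\le\lambda$. The product over all real arcs is $\chi_Be^{-\Phi}$, so the integral in (a) is the probability that $B$ is optimal at $\lambda$.

On this event all nonbasic reduced costs are almost surely positive. The optimal flow for $\beta$ is then unique, and its support is $B$. Hence $B$ is the only optimal basis and is current.

For (b), let $\lambda^*$ be the value at which $(u,v)$ has zero reduced cost in $B$. Add $c_{uv}$ to the old variables and $\lambda^*$ to the new ones. The same calculation shows that the integral is the probability that $B$ is optimal at $\lambda^*$. By Remark 1, the stated pivot implies this event.

Conversely, suppose the event occurs. Then $\lambda^*\ge c_{uv}>0$. Every other nonbasic reduced cost at $\lambda^*$ is a nonzero linear form in the costs, and so is almost surely positive.

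If $u\in S$, then $B$ is the only optimal basis just below $\lambda^*$. It is therefore visited, and $(u,v)$ is its incoming arc. If $u\in T$, then $B$ is the only optimal basis just above $\lambda^*$ and is not optimal below $\lambda^*$. Thus $B=B_i$ with $\lambda_i=\lambda^*$ and $i\ge1$. The arc dropped in pivot $i$ has zero reduced cost at $\lambda^*$, so it is $(u,v)$. ∎

**Lemma 2:** If $R$ is the number of artificial arcs dropped by the algorithm, then
$$2\,\mathbb E P=\mathbb ER+\mathbb E\int_0^\infty|S_\lambda||T_\lambda|\,d\lambda .$$

**Proof:** Sum Lemma 1(b) over all feasible bases and all arcs between $S$ and $T$. The arcs from $S$ to $T$ give $\mathbb EP$, and those from $T$ to $S$ give $\mathbb E(P-R)$. For two opposite arcs the indicators sum to one almost everywhere. By Lemma 1(a), the total is therefore the expected integral. ∎

### Counting Feasible Trees and Forests

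The function $\Phi$ is symmetric, while $\chi_B$ depends only on the order of the levels. It remains to count orders. For this purpose the nonanchors are given independent uniform *heights* in $(0,1)$. Upper anchors have height $1$, lower anchors have height $0$, and descent now refers to heights.

**Remark 2:** Let $A$ and $A'$ be disjoint sets of nonanchors. Consider the number of descending arcs from $A$ to $A'$ minus the number from $A'$ to $A$. Given the orders of the heights within $A$ and within $A'$, this difference has mean zero.

**Proof:** The difference depends only on how the two sets interleave. The interleaving is uniform and independent of the two internal orders. Reversing it changes the sign of the difference. ∎

**Lemma 3:** Let $|A|=a$, and let $\beta$ satisfy $\beta(A)=0$ and $\beta(A')\ne0$ for all nonempty proper subsets $A'$ of $A$. Consider the oriented spanning trees on $A$ that carry $\beta$ with positive flow on every arc. The sum, over these trees, of the probability that all arcs descend is $(a-1)!/a$.

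**Proof:** The hyperplanes $\beta(A')=0$ divide the space $\beta(A)=0$ into regions, on each of which the sum is constant. Cross the hyperplane of a partition $\{A_1,A_2\}$ at a point lying on no other hyperplane.

The trees gained or lost consist of a feasible tree on $A_1$, a feasible tree on $A_2$, and one linking arc. The link carries no flow at the crossing point, so its ends may be chosen freely. On one side it runs from $A_1$ to $A_2$, and on the other from $A_2$ to $A_1$. By Remark 2 the sum does not change.

It thus suffices to take one source and $a-1$ sinks. The feasible trees are then those directed away from the source. The source must be highest, which allows $(a-1)!$ orders. In each order every sink chooses a higher predecessor, which gives $(a-1)!$ trees. The sum is $((a-1)!)^2/a!$. ∎

An *upper forest* on $X\subseteq V$ is a feasible basis on $X\cup\{\rho\}$ all of whose anchors are upper. For such a forest $F$, let $s(F)$ be the number of anchors and $w(F)$ the probability that all real arcs descend. Define
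$$Z_X(x)=\sum_F w(F)\,(x)_{s(F)},\qquad Z_\emptyset=1 .$$
A cycle $C$ of a permutation is *positive* or *negative* according to the sign of $\beta(C)$. The number of cycles of a permutation $\sigma$, including fixed points, is $k(\sigma)$.

**Lemma 4:** If $\beta(A)\ne0$ for every nonempty $A\subseteq X$, then
$$Z_X(x)=\sum_\sigma x^{k(\sigma)},$$
where $\sigma$ ranges over the permutations of $X$ all of whose cycles are positive.

**Proof:** Use induction on $|X|$, the empty case being trivial. Both sides are constant on the regions cut out of $\mathbb R^X$ by the hyperplanes $\beta(A)=0$. Both vanish when every $\beta_v$ is negative. It suffices to compare their changes when one sum $\beta(A)$ passes from negative to positive, at a point where no other sum vanishes. Put $a=|A|$.

The right side gains the permutations that have a cycle on $A$ and whose other cycles are positive. By induction it increases by $(a-1)!\,x\,Z_{X\setminus A}(x)$.

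A forest changes its feasibility only if $A$ is the set of nodes below one of its arcs, the link. The rest of the forest consists of an upper forest $F'$ on $X\setminus A$ and one of the trees on $A$ counted in Lemma 3. The link carries no flow at the crossing point, so the three parts may be chosen independently. The forests gained have a link from $A$ to $X\setminus A$ or to $\rho$. Those lost have a link from $X\setminus A$ to $A$.

Fix $F'$ and put $s=s(F')$. There are three contributions.

i) Links between $A$ and nonanchors of $F'$ cancel, by Remark 2.

ii) No link from $A$ to an anchor descends, while all $as$ links from anchors to $A$ do. By Lemma 3 these contribute
$$-as\,\frac{(a-1)!}{a}\,w(F')\,(x)_s .$$

iii) A link to $\rho$ makes its tail a new anchor, and hence the highest node of $A$. By Lemma 3 there are $((a-1)!)^2$ pairs consisting of a tree on $A$ and an order in which it descends. Each pair determines the anchor, and the order of the remaining nodes has probability $1/(a-1)!$. These links contribute
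$$(a-1)!\,w(F')\,(x)_{s+1}.$$

Since $(x)_{s+1}-s(x)_s=x(x)_s$, summing over $F'$ gives $(a-1)!\,x\,Z_{X\setminus A}(x)$, as required. ∎

Reversing all arcs, supplies and heights gives the same result for *lower forests* and negative cycles. The corresponding polynomial is written $Z^-_X$.

### The Time Spent at a Cut

For a permutation $\sigma$ of $V$, let $S_\sigma$ be the union of its positive cycles and $T_\sigma$ the union of its negative cycles. Call $\sigma$ *mixed* if both are nonempty. For $2\le k\le n$ define
$$\omega_k=\sum_{\theta=0}^\infty\frac{\theta^{\,k-2}}{(\theta+1)(\theta+2)\cdots(\theta+n)},\qquad 0^0=1 .$$
The preceding lemmas lead to the central identity.

**Theorem 1:** For every nonempty proper subset $S$ of $V$,
$$\mathbb E\int_0^\infty\mathbb 1[S_\lambda=S]\,d\lambda=\sum_{\sigma:\,S_\sigma=S}\omega_{k(\sigma)} .$$

**Proof:** A feasible basis with sets $S,T$ consists of an upper forest $F$ on $S$ and a lower forest $F'$ on $T$. Let them have $s$ and $t$ anchors. If $g_r$ is the gap between the $r$th and $(r+1)$st highest levels, then
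$$\Phi=\sum_{r=s}^{n-t}r(n-r)g_r,\qquad \lambda=\sum_{r=s}^{n-t}g_r .$$
Of the $(n-s-t)!$ orders of the nonanchors, the fraction $w(F)w(F')$ have $\chi_B=1$. Integrating Lemma 1(a) over $\lambda$ therefore gives $w(F)w(F')G(s,t)$, where
$$G(s,t)=\frac{(n-s-t)!}{\prod_{r=s}^{n-t}r(n-r)}=\frac{(s-1)!\,(t-1)!\,(n-s-t)!}{(n-s)!\,(n-t)!}.$$

Let $\Omega$ be the linear functional on the span of $x^2,\dots,x^n$ with $\Omega(x^k)=\omega_k$. At an integer $\theta\ge0$, the polynomial $(x)_s/x$ equals $(s-1)!\,(s)_\theta/\theta!$. Also $(\theta+1)\cdots(\theta+n)=n!\,(n+1)_\theta/\theta!$. Consequently, for $s,t\ge1$ and $s+t\le n$,
$$\Omega\big((x)_s(x)_t\big)=\frac{(s-1)!\,(t-1)!}{n!}\sum_{\theta=0}^\infty\frac{(s)_\theta(t)_\theta}{\theta!\,(n+1)_\theta}=G(s,t).\tag{1}$$
The last equality is the case $h=n+1$ of Gauss's theorem [3, Theorem 2.2.2], which states that
$$\sum_{\theta\ge0}\frac{(s)_\theta(t)_\theta}{\theta!\,(h)_\theta}=\frac{\Gamma(h)\Gamma(h-s-t)}{\Gamma(h-s)\Gamma(h-t)}\qquad(h>s+t).$$

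Summing over $F$ and $F'$ shows that the required expectation is $\Omega(Z_SZ_T^-)$. By Lemma 4, $Z_SZ^-_T=\sum_{\sigma:S_\sigma=S}x^{k(\sigma)}$. ∎

## 4. AVERAGE CASE PROPERTIES OF THE ALGORITHM AND OF NAP BASES

### The Number of Pivots

**Theorem 2:** For the model and algorithm of Section 2, with any supplies and any perturbation rule,
$$p(d)=\frac12\sum_{\sigma\text{ mixed}}\left(\frac1{(n-1)!}+\omega_{k(\sigma)}\,|S_\sigma|\,|T_\sigma|\right).\tag{2}$$
For the NAP rule, $S_\sigma$ is the union of the cycles $C$ with $b(C)\ge0$.

**Proof:** By Lemma 2 and Theorem 1, only $\mathbb ER$ remains to be found. Suppose $\beta(V)>0$, the other case being symmetric. The final basis is then an upper forest on $V$. Let $\lambda\to\infty$ in Lemma 1(a) and integrate over the gaps. A forest $F$ with $s$ anchors is found to be final with probability
$$w(F)\,\frac{(n-s)!}{\prod_{r=s}^{n-1}r(n-r)}=w(F)\,\frac{(s-1)!}{(n-1)!}.$$
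Since $(1)_s=s!$, the expected number of final anchors is $Z_V(1)/(n-1)!$. Hence
$$\mathbb ER=\frac{n!-Z_V(1)}{(n-1)!}.$$
Every permutation has a positive cycle. By Lemma 4, the numerator is therefore the number of mixed permutations. ∎

The formula is illustrated by the supplies $(4,2,-3,-3)$, whose mixed permutations are listed in Table I.

**Table I. Mixed Permutations for the Supplies $(4,2,-3,-3)$**

| Cycle lengths | Number | Sum of $\lvert S_\sigma\rvert\lvert T_\sigma\rvert$ | $\omega_k$ |
|---|---|---|---|
| 3, 1 | 8 | 24 | 1/18 |
| 2, 2 | 3 | 12 | 1/18 |
| 2, 1, 1 | 6 | 20 | 1/36 |
| 1, 1, 1, 1 | 1 | 4 | 5/36 |

Formula (2) gives $3+\frac1{18}$, which can be confirmed directly. Three pivots drop artificial arcs. A fourth occurs only if the small source is first joined to a sink, the large source is next joined to that sink, and the small source is then joined to the other sink. The successive probabilities are $\frac12,\frac13,\frac13$.

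### Bounds for Arbitrary Supplies

To estimate (2), let $\mathbb E_\theta$ refer to the Ewens distribution, which gives $\sigma$ the probability $\theta^{k(\sigma)}/(\theta)_n$. Two standard facts are used [15]. First, the partition into cycles, restricted to a subset of the nodes, again has the Ewens distribution with parameter $\theta$. Second, on $m$ points the cycle through a given point has mean length $(m+\theta)/(1+\theta)$. It has length $j$ with probability $q_j$, where
$$q_1=\frac{\theta}{\theta+m-1},\qquad \frac{q_{j+1}}{q_j}=\frac{m-j}{\theta+m-j-1}.\tag{3}$$

Separating the term $\theta=0$ of $\omega_k$ turns (2) into
$$p(d)=\frac{\#\{\sigma\text{ mixed}\}}{2(n-1)!}+\frac1{2\,n!}\sum_{k(\sigma)=2}|S_\sigma||T_\sigma|+\frac12\sum_{\theta=1}^\infty\frac{\mathbb E_\theta|S_\sigma||T_\sigma|}{\theta(n+\theta)}.\tag{4}$$

**Theorem 3:** For all supplies and all perturbation rules,
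$$p(d)\le\tfrac18nH_n+\tfrac34(n-1).$$
If there are $K\ge1$ sinks, the NAP rule also satisfies $p(\mathbf1)\le\frac18nH_K+\frac54n$.

**Proof:** The $(n-1)!$ permutations with one cycle are not mixed, so the first term of (4) is at most $(n-1)/2$. The second is at most
$$\frac1{4\,n!}\sum_{a=1}^{n-1}\binom na(a-1)!\,(n-a-1)!\;a(n-a)=\frac{n-1}4 .$$
In the third, use $|S_\sigma||T_\sigma|\le n^2/4$ and $\sum_{\theta\ge1}1/(\theta(n+\theta))=H_n/n$. This proves the first bound.

Under the NAP rule every negative cycle contains a sink. Hence $\mathbb E_\theta|T_\sigma|\le K(n+\theta)/(1+\theta)$. The terms with $\theta>K$ then total at most $\frac12nK\sum_{\theta>K}1/(\theta(\theta+1))<n/2$. Those with $\theta\le K$ total at most $nH_K/8$. ∎

### Comparison of the Perturbation Rules

The rule $d$ enters (2) only through the signs it gives to balanced cycles. The NAP rule gives them all the same sign, which has the following consequence.

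**Theorem 4:** For all supplies and every perturbation rule $d$,
$$p(d)+p(-d)\ge p(\mathbf1)+p(-\mathbf1).$$
If all supplies lie in $\{0,\pm1\}$, then $p(d)\ge p(\mathbf 1)$.

**Proof:** Fix $\sigma$. Let $X$ and $Y$ be the numbers of nodes in cycles with $b(C)>0$ and $b(C)<0$. Let $U$ and $W$ be the numbers in balanced cycles with $d(C)>0$ and $d(C)<0$. The values of $|S_\sigma||T_\sigma|$ under $d$ and $-d$ add up to
$$(X+U)(Y+W)+(X+W)(Y+U)=2XY+(X+Y)(U+W)+2UW .$$
Only the last term depends on $d$, and it vanishes for $d=\pm\mathbf1$.

Moreover, a permutation with an unbalanced cycle is mixed under every rule, while the other permutations are not mixed under $\pm\mathbf1$. The first assertion now follows from (2).

Suppose the supplies lie in $\{0,\pm1\}$, and group the permutations by their balanced cycles. The remaining nodes include equally many sources and sinks. Conjugation by a fixed involution exchanging these sources and sinks maps the group to itself. It preserves $k(\sigma)$, $U$ and $W$, and it exchanges $X$ and $Y$. Thus $p(d)=p(-d)$ for every $d$, and the second assertion follows from the first. ∎

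**Theorem 5:** Let there be $K\ge1$ unit sources and $K$ unit sinks, all other supplies being zero.

(a) Under every perturbation rule, exactly $K$ pivots are nondegenerate.

(b) The NAP rule has $p(\mathbf1)=\frac18n\ln K+O(n)$ and $p(\mathbf1)\ge n/4$.

(c) If the $d_v$ are independent standard normal variables, the mean of $p(d)$ is $\frac18n\ln n+O(n)$.

The implied constants are absolute.

**Proof:** By Remark 1, each pivot reduces the flow on one upper and one lower artificial arc by the step length, and increases no artificial flow. For the supplies $b$ this step is $0$ or $1$. The total flow into the root falls from $K$ to $0$, which proves (a).

The upper bounds in (b) and (c) come from Theorem 3. The lower bounds use
$$4|S_\sigma||T_\sigma|=n^2-(|S_\sigma|-|T_\sigma|)^2 .$$

Given the cycle lengths, the nodes are distributed uniformly among the cycles. If a cycle $C$ has $b(C)>0$, the remaining nodes include more sinks than sources. Any other cycle $C'$ then satisfies $\mathbb E\operatorname{sgn}b(C')\le0$, as is seen by changing the supplies of the surplus sinks to zero. The case $b(C)<0$ is symmetric. Distinct cycles therefore satisfy $\mathbb E[\operatorname{sgn}b(C)\operatorname{sgn}b(C')]\le0$. For $\Delta=\sum_C|C|\operatorname{sgn}b(C)$ it follows that
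$$\mathbb E_\theta\Delta^2\le\mathbb E_\theta\sum_C|C|^2=\frac{n(n+\theta)}{1+\theta}.\tag{5}$$

In (c) the balanced cycles receive independent fair signs. The cross terms are thus unchanged, and the right side of (5) also bounds the mean of $(|S_\sigma|-|T_\sigma|)^2$. The last term of (4) then has mean at least $n(H_n-1)/8$. This proves (c).

In (b), $|S_\sigma|-|T_\sigma|=\Delta+U$, where $U$ is the number of nodes in balanced cycles. Fix a node, and let $j$ be the number of sources and sinks in its cycle. By (3), each value of $j$ has probability at most $\theta/(2K)$ when $\theta\ge1$. The cycle is unbalanced if $j$ is odd. If $j$ is even, it is balanced with probability
$$\binom K{j/2}^2\Big/\binom{2K}j=O\big((1+\min\{j,2K-j\})^{-1/2}\big),$$
by Stirling's formula. (By symmetry, the same expression applies when the fixed node is a source or a sink.)

Splitting the sum over $j$ at $\min\{j,2K-j\}=K/\theta$ gives $\mathbb E_\theta U=O(n\sqrt{\theta/K})$ for $1\le\theta\le K$. Since $(\Delta+U)^2\le2\Delta^2+2nU$, inequality (5) yields, in this range,
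$$\mathbb E_\theta|S_\sigma||T_\sigma|\ge\frac{n^2}4-O\!\left(\frac{n^2}\theta+n^2\sqrt{\theta/K}\right).$$
The terms $\theta\le K$ of (4) consequently total at least $\frac18n\ln K-O(n)$.

Finally, for a uniform permutation and a fixed source, $j$ is uniform on $\{1,\dots,2K\}$ and is odd with probability $\frac12$. At least half of all permutations are therefore mixed, and the first term of (4) is at least $n/4$. ∎

Taking $K=\lfloor n/2\rfloor$ shows that the constant $\frac18$ in Theorem 3 cannot be reduced.

### The Optimal Cost

**Theorem 6:** For every supply vector, the expected optimal cost of the problem of Section 2 is
$$\sum_{0<|A|<n}\frac{b(A)^+}{|A|^2\binom{n-1}{|A|}}.\tag{6}$$

**Proof:** Let $f(\lambda)$ be the optimal value for the supplies $b$ in the network with artificial arcs. Then $f(0)=0$. By Remark 1, $f'(\lambda)$ is almost everywhere the flow into the root, which is $b(S_\lambda)$. For $\lambda>\lambda_P$ the artificial flow is zero and $f$ is the true optimum. The optimal cost is thus $\int_0^\infty b(S_\lambda)\,d\lambda$.

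Apply Theorem 1 and write $b(S_\sigma)=\sum_Cb(C)^+$, summed over the cycles of $\sigma$. This sum vanishes when $\sigma$ is not mixed. The permutations having a cycle on a given set $A$ of size $a<n$ have generating polynomial $(a-1)!\,x\,(x)_{n-a}$. By (1), the coefficient of $b(A)^+$ is
$$(a-1)!\,G(1,n-a)=\frac{(a-1)!\,(n-a-1)!}{a\,(n-1)!}=\frac1{a^2\binom{n-1}a}.\qquad∎$$

For one unit source and one unit sink, (6) reduces to $H_{n-1}/(n-1)$, the value found in [9].

**Remark 3:** If half of the nodes are unit sources and half are unit sinks, the expected optimal cost tends to $\frac\pi4+\frac12\ln2=1.13\ldots$ as $n\to\infty$.

**Proof:** Let $m_a$ be the average of $b(A)^+$ over sets of size $a$. Then (6) equals $\sum_a\frac n{n-a}m_a/a^2$, and the variance of $b(A)$ gives $m_a\le\sqrt{\min\{a,n-a\}}$. The terms with $a>n/2$ total $O(n^{-1/2})$. By dominated convergence the limit is $\sum_a\mathbb EW_a^+/a^2$, where $W$ is simple random walk.

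Now $\mathbb EW_a^+=\frac12\sum_{j<a}\Pr(W_j=0)$ and $a^{-2}=\int_0^1z^{a-1}(-\ln z)\,dz$. The limit is therefore
$$\frac12\int_0^1\frac{-\ln z}{(1-z)\sqrt{1-z^2}}\,dz=\frac12\int_0^1\left(\sqrt{\frac{1+z}{1-z}}-1\right)\frac{dz}z=\frac\pi4+\frac{\ln2}2 .\qquad∎$$

When only direct shipments from sources to sinks are allowed, the corresponding limit is $\pi^2/6=1.64\ldots$ [2].

## 5. COMPUTATIONAL CONSIDERATIONS

The bound of Theorem 3 is small at practical sizes. A complete network with 1000 nodes has 999,000 arcs, yet the algorithm averages at most 1685 pivots whatever the supplies. Up to a million nodes it averages fewer than 2.6 pivots per node.

Theorems 4 and 5 also show that the percentage of degenerate pivots can be a misleading measure of a rule. With unit supplies, the ratio of nondegenerate pivots to expected total pivots tends to zero under the NAP rule as $n\to\infty$, uniformly in $K$. Nevertheless no perturbation rule makes fewer pivots on average. When $K$ is fixed, the NAP rule saves a factor of order $\ln n$ over a Gaussian perturbation. For general supplies, a fair choice between the NAP rule and its mirror image is at least as good as any random perturbation for which $d$ and $-d$ have the same distribution.

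These conclusions concern the model of Section 2. Each perturbation rule is taken with its own artificial start, and the starts differ only at nodes of zero supply. Outgoing arc rules that do not arise from a fixed perturbation are not covered. The test problems of [4] were sparse and were solved with other pricing rules, so the formulas do not predict those particular runs. Sparse networks, binding capacities and partial pricing each remove a property used in Section 2 or 3, and further work is required to treat them.
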